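# Counting Connected Subsets of a Random Super-Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

The constrained optimal search (COS) of Perrier, Imoto and Miyano makes one step for each connected subset of its super-structure. From simulations, these authors proposed that the mean number of such subsets grows exponentially, with a base that depends on the average degree. We analyze the model they simulated: a uniformly random graph with $n$ nodes and fixed average degree $c$. We give an explicit formula for the base $\delta(c)$ of the mean, which exceeds 1 exactly when $c>1/e$. Our main result concerns a typical graph. For every $c>0$, with high probability it has $e^{\varphi(c)n+o(n)}$ connected subsets, where $\varphi(c)$ is given by a variational formula on trees, though not in closed form. This rate is positive exactly when $c>1$, and it is strictly smaller than $\ln\delta(c)$ for every $c>1/e$. The key step is a matrix inequality which shows that a regularized connectivity constraint cannot be reconstructed on any tree of bounded degree, whatever the boundary messages are.

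**Keywords:** Bayesian networks, super-structure, connected subset, random graph, non-reconstruction

## 1. Introduction

An optimal Bayesian network on $n$ variables can be found by dynamic programming over all subsets of the variables. Perrier et al. (2008) showed that when the skeleton must lie in a given undirected graph $S$, the super-structure, it suffices to visit the family $Con(S)$ of nonempty connected subsets of $S$. Their algorithm COS fills one table entry for each of these sets, whatever the data are. Its number of steps is $|Con(S)|$ up to a polynomial factor.

Because bounds in terms of the maximal degree are pessimistic, they also averaged $|Con(S)|$ over random graphs of a given average degree. Their Results 2 reports bases near 1.3, 1.5, 1.63 and 1.74 for average degrees 1.5, 2, 2.5 and 3. Their estimate of the largest feasible network rests on these measurements. Two questions follow. What are these constants? And does the mean describe the super-structures that one actually draws?

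We answer both. Let $S_{n,c}$ be a uniformly random graph with $n$ nodes and $\lfloor cn/2\rfloor$ edges, for a fixed $c>0$. We prove that

$$\frac1n\ln \mathbb E|Con(S_{n,c})|\to\ln\delta(c),\qquad \frac1n\ln|Con(S_{n,c})|\to\varphi(c)\quad\text{in probability},$$

with an explicit formula for $\delta$ and a variational formula for $\varphi$. No analysis of COS in this model can give smaller exponents. The two rates differ for every $c>1/e$, so in that range the mean is carried by rare graphs.

The formula for $\delta$ follows quickly from a classical estimate. For $\varphi$, even the existence of the limit is a problem. Connectivity is a global constraint, and its tree recursion has both attractive and repulsive terms. We do not prove that this recursion has a unique solution. We prove instead that *every* solution loses information, and show that this suffices for all $c$.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 contains the theorems, Section 5 compares them with the measurements, and Section 6 concludes. The matrix inequality is proved in the Appendix.

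## 2. Related Works

### 2.1 Bounded Maximal Degree

Björklund et al. (2008) proved that a graph of maximal degree $m$ has $O((2^{m+1}-1)^{n/(m+1)})$ connected subsets. Further upper bounds and constructions are due to Kangas et al. (2018), Haslegrave (2022) and Cambie et al. (2025). These results concern extremal graphs and do not determine either rate for $S_{n,c}$. For the mean, the closest result is the connectivity estimate of Stepanov (1970), which we use. We know of no earlier proof that the typical rate exists for $c>1$.

### 2.2 Counting in Sparse Random Graphs

Our formula is a Bethe free energy (Mézard and Montanari, 2009). Such limits are often established by interpolation, under a convexity hypothesis (Bayati et al., 2013), or from uniqueness of the Gibbs measure on the limit tree. We use neither.

Our outline is closer to that of Bapst and Coja-Oghlan (2016), Backhausz et al. (2022) and Shriver (2023), who give criteria for a first moment or Bethe value to be typical. The link with non-reconstruction comes from this line of work. We also borrow planting (Achlioptas and Coja-Oghlan, 2008) and neighborhood labels (Bordenave and Caputo, 2015). Lemma 1 adapts an entropy argument of Bowen (2010). Martin (2003) proved non-reconstruction for the hard-core model at activity 1 on regular trees of every degree, and Theorem 2 is a statement of the same kind for connectivity.

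## 3. Definitions and Preliminaries

### 3.1 Notation and Standard Results

We write $h(x)=-x\ln x-(1-x)\ln(1-x)$, and $\beta(c)$ for the largest root of $1-\beta=e^{-c\beta}$. Entropy, mutual information and relative entropy are denoted by $H$, $I$ and $KL$. "With high probability" is abbreviated whp.

We use the following standard facts (see Janson et al., 2000, for background).

- The neighborhoods of $S_{n,c}$ converge in probability to the Poisson($c$) Galton–Watson tree.
- Whp the largest component has $(\beta(c)+o(1))n$ nodes. The other components with more than $k$ nodes cover at most $\varepsilon_kn$ nodes, where $\varepsilon_k\to0$.
- A random pairing with bounded degrees and linearly many edges is simple with probability bounded away from zero.

We also use the theorem of Stepanov (1970): for fixed $a>0$,

$$\mathbb P\big(G(k,a/k)\text{ is connected}\big)=(1-e^{-a})^{k+o(k)}.\tag{1}$$

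### 3.2 Marked Subsets

Fix $\theta\in(0,1)$. We relax connectivity by allowing several components, each of which pays for a mark.

**Definition 1.** *A* configuration *$x$ gives each node the status* absent*,* plain *or* marked*, with respective weights $\psi=1,\ \theta,\ 1-\theta$. Plain and marked nodes are* present*. The configuration is* admissible *if every component induced by the present nodes contains a marked node.*

The total weight of the admissible configurations of a multigraph $G$ is

$$Z_\theta(G)=\sum_{\mathbf A}\ \prod_{\mathbf C\text{ component of }G[\mathbf A]}\big(1-\theta^{|\mathbf C|}\big).$$

Normalizing the weights gives the *Gibbs measure*. For any additional edge $e$,

$$Z_\theta(G)\le Z_\theta(G+e)\le(1-\theta)^{-2}Z_\theta(G).\tag{2}$$

To express admissibility locally, let each node send a *signal* along each incident edge:

- An absent node sends $0$.
- A marked node sends $+$.
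- A plain node sends $+$ if it receives $+$ along another edge, and sends $-$ otherwise.

**Definition 2.** *A* star *$X_v$ consists of a status and the incoming signals at $v$, such that a plain node receives at least one $+$. It determines the* state *$X_e$, that is, the pair of signals, of each incident edge. Stars are* consistent *if the two ends of every edge agree on its state.*

In an edge state, a signal $-$ always faces a signal $+$. Every admissible configuration has *canonical* consistent stars. In these, $u$ sends $+$ to $v$ exactly when a non-backtracking walk from a marked node passes through present nodes to $u$ and then continues to $v$.

### 3.3 Processes on the Limit Tree

Fix $\Delta\ge2$ and a law $p$ with full support on $\{0,\dots,\Delta\}$. Consider degree sequences bounded by $\Delta$ whose empirical laws tend to $p$. Let $P_n$ be the law of a uniform pairing of their half-edges. We number the half-edges at each node and orient each edge at random, so that it has a tail and a head. These decorations play no role in $Z_\theta$.

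The local limit is the unimodular Galton–Watson tree $\mathcal T$ with degree law $p$, decorated in the same way, with root $o$. Let $B_D(v)$ be the ball of radius $D$ around $v$, and let $\partial_D$ be the set of edges leaving $B_D(o)$.

**Definition 3.** *A* process *is a random assignment $X$ of consistent stars to $\mathcal T$ such that $(\mathcal T,X,o)$ is unimodular. Its probabilities and entropies are taken conditionally on $\mathcal T$. It is* Markov *if its law on each ball is $\prod_v\mathbb P(X_v)/\prod_e\mathbb P(X_e)$, where $e$ runs over the internal edges.*

The *$D$-pattern* of a node $v$ is the restriction of $X$ to $B_D(v)$. The $D$-pattern of an edge $uv$ is the restriction to $B_D(u)\cap B_D(v)$ if $D\ge1$, and is $X_{uv}$ if $D=0$. Write $H_v^D$ and $H_e^D$ for their entropies, and set

$$f_D(X)=\mathbb E\Big[\ln\psi(x_o)+H_o^D-\frac12\sum_{e\ni o}H_e^D\Big],\qquad \Phi(\theta,p)=\sup_Xf_0(X).\tag{3}$$

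**Lemma 1.** *We have $f_{D+1}(X)\le f_D(X)$. If equality holds for every $D$, then $X$ is Markov.*

**Proof:** For $e=uv$, let $I_e$ be the mutual information of the $D$-patterns of $u$ and $v$ given that of $e$. Then $H_e^{D+1}=H_u^D+H_v^D-H_e^D-I_e$. Subadditivity gives

$$H_v^{D+1}=H_v^D+\sum_{e\ni v}(H_e^{D+1}-H_v^D)-C_v,\qquad C_v\ge0.$$

By mass transport, $f_D-f_{D+1}=\mathbb E[C_o+\frac12\sum_{e\ni o}I_e]\ge0$.

Suppose that this vanishes. Then, given the $D$-pattern of $v$, the patterns of its neighbors are independent, and each depends only on the pattern of the connecting edge. So the laws of the $D$-patterns determine those of the $(D+1)$-patterns. The Markov process with the same star laws obeys the same rule, and the two agree by induction. ■

For an integer $k$, the *type* of a half-edge is the decorated tree of depth $k$ lying behind it in the universal cover. It includes the number and orientation of the half-edge itself. The *class* $\kappa$ of an edge is the ordered pair of its two types. The *label* of a node lists the class and orientation of each of its half-edges.

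Re-pairing tails with heads within each class preserves all types, by induction on depth. Hence, given the labels, $P_n$ chooses an independent uniform bijection in each class. Every possible label has positive probability in $\mathcal T$.

For $k\ge D$, define $f_{D,k}$ like $f_D$, but condition node patterns only on the label and edge patterns only on the class. This is a continuous function of finitely many local probabilities, so it is also defined for the empirical law of a finite graph with stars. By martingale convergence, $f_{D,k}(X)\to f_D(X)$ as $k\to\infty$.

## 4. Connected Subsets of a Random Super-Structure

### 4.1 The Mean

**Theorem 1.** *For every $c>0$, $\mathbb E|Con(S_{n,c})|=\delta(c)^ne^{o(n)}$, where*

$$\ln\delta(c)=\sup_{0<x<\min(1,c/2)}\ \inf_{\lambda>0}\Big[h(x)+x\ln(1-e^{-\lambda x})+\frac{\lambda-c}2-\frac c2\ln\frac\lambda c\Big].\tag{4}$$

*Moreover, $\delta(c)=1$ for $c\le1/e$ and $\delta(c)>1$ for $c>1/e$.*

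**Proof:** Let $J_c(\lambda)$ be the sum of the last two terms in the bracket, and let $g(x)$ be the infimum. Fix a set $\mathbf A$ of size $(x+o(1))n$.

The graph $G(n,\lambda/n)$ has $\lfloor cn/2\rfloor$ edges with probability $e^{-nJ_c(\lambda)+o(n)}$. By (1), for every $\lambda$, the probability that $\mathbf A$ is connected in $S_{n,c}$ is therefore at most

$$\exp\big(n[x\ln(1-e^{-\lambda x})+J_c(\lambda)]+o(n)\big).\tag{5}$$

For the converse, condition $G(n,\lambda/n)$ on $\mathbf A$ being connected, and put $K(\lambda)=\lambda/2+x\ln(1-e^{-\lambda x})$. By (1), the number $M$ of edges satisfies

$$\tfrac1n\ln\mathbb Ee^{tM}\to K(\lambda e^t)-K(\lambda).$$

Hence $M/n\to\lambda K'(\lambda)$ in probability. This limit is continuous in $\lambda$, and tends to $x$ at $0$ and to infinity at infinity. Given $c'\in(2x,c)$, choose $\lambda$ so that it equals $c'/2$. Then, for some edge count $(c'/2+o(1))n$, the probability that $\mathbf A$ is connected is at least (5) with $c'$ in place of $c$. This probability increases with the edge count. As $c'\uparrow c$, $\lambda$ stays in a compact subset of $(0,\infty)$. So sets of this size contribute $e^{ng(x)+o(n)}$ to the mean.

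The endpoints of the range of $x$ add nothing. There are at most $e^{nh(\varepsilon)}$ sets of size at most $\varepsilon n$, and every larger connected set is obtained from a connected set by adding $\lfloor\varepsilon n\rfloor$ nodes. Also, the bounds $\ln z-z\le\ln(1-e^{-z})\le\ln z$ give $g(x)=x\ln(ec)+O(x^2)$ as $x\to0$. This proves (4), and shows that $\delta(c)>1$ for $c>1/e$. Taking $\lambda=c$ gives $g(x)\le x\ln(ec)$ for all $x$, which settles $c\le1/e$. ■

### 4.2 Loss of Information on Trees

Consider a ball $B_D(o)$ in any tree with degrees at most $\Delta$. Give each $y\in\partial_D$ a *message* $m_y$, that is, a probability vector on $(0,+,-)$. The statuses in the ball and the incoming signals $a_y$ determine all other signals. The *tree measure* is proportional to

$$\prod_ym_y(a_y)\prod_v\psi(x_v),$$

subject to two conditions: every plain node receives a $+$, and every incoming $-$ faces a $+$.

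Let $m_{v\to u}$ be the normalized vector of weights on the side of $v$, indexed by the signal from $v$ to $u$, when $u$ sends $+$ to $v$. We write a message as $(1-w-l,\,w,\,l)$ and put $r=1-l$, $s=1-w$. If $m_1,\dots,m_j$ are the messages entering $v$ from its other neighbors, then

$$m_{v\to u}=\frac{(\rho,\ 1-\sigma,\ \sigma)}{1+\rho},\qquad\rho=\prod_ir_i,\quad\sigma=\theta\prod_is_i.\tag{6}$$

Indeed, an absent node may receive no $-$, and a node sends $-$ when it is plain and receives no other $+$. The law of $X_{uv}$ is proportional to $m_{u\to v}\otimes m_{v\to u}$, restricted to the pairs in which every $-$ faces a $+$.

Use $(w,l)$ as coordinates, and define

$$\Gamma(m)=w\begin{pmatrix}ws&-wl\\-wl&l\end{pmatrix}.$$

This matrix is positive definite on the open simplex. The following inequality is proved in the Appendix.

**Proposition 1.** *Let $m_1,\dots,m_j$ lie in the open simplex, and let $m$ be given by (6). If $J_i$ is the Jacobian of $m$ with respect to $m_i$, then $\Gamma(m)-\sum_iJ_i\Gamma(m_i)J_i^{\top}$ is positive definite.*

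**Theorem 2.** *There are $C$ and $q<1$, depending only on $\theta$ and $\Delta$, such that for every tree measure on $B_D(o)$ with $D\ge4$, and every edge $e\ni o$,*

$$\mathbb E\big\|\mathbb P\big(X_e\in\cdot\mid(a_y)_{y\in\partial_D}\big)-\mathbb P(X_e\in\cdot)\big\|^2\le CDq^D.$$

**Proof:** One application of (6) gives $r\ge w\ge(1-\theta)/2$. A second bounds the first coordinate away from zero, and hence also $s$. A third does the same for $l$. So all messages at least three levels from the boundary lie in a fixed compact subset of the open simplex. On this set, Proposition 1 gives $\sum_iJ_i\Gamma(m_i)J_i^\top\preceq q\Gamma(m)$ for some $q<1$.

For a message $m$, let $\Sigma(m)=\sum_y(\partial m/\partial m_y)(\partial m/\partial m_y)^\top$. The chain rule gives $\Sigma(m)=\sum_iJ_i\Sigma(m_i)J_i^\top$. The derivatives of (6) are bounded, so $\Sigma\preceq C\Gamma$ at the third level. Each further level gains a factor $q$. The law of $X_e$ is a function of two messages with bounded derivatives, since its normalizer is at least $(1-\theta)/2$. Therefore

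$$\sum_y\big\|\partial\,\mathbb P(X_e\in\cdot)/\partial m_y\big\|^2\le Cq^D\tag{7}$$

for all boundary messages.

As a function of one $m_y$, the law of $X_e$ is a ratio $N(m_y)/Z(m_y)$ of linear forms. Replacing $m_y$ by $m'_y$ changes it by exactly $Z(m_y)/Z(m'_y)$ times its derivative in the direction $m'_y-m_y$. This factor is at most $2/(1-\theta)$. To see this, note that marking the inner end of $y$ preserves all constraints and makes $a_y$ irrelevant.

Now reveal the signals $a_y$ in uniformly random order. At each stage the conditional law is a tree measure, with point masses on the revealed edges. If $i$ edges remain, (7) bounds the expected square of the next martingale increment by $Cq^D/i$. Summing over $i\le\Delta^{D+1}$ proves the claim. ■

### 4.3 A First Moment Bound

For a law $Q_n$ on pairings with the given degrees, put

$$val(Q_n)=\frac1n\big(\mathbb E_{Q_n}\ln Z_\theta(G)-KL(Q_n\|P_n)\big).$$

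**Lemma 2.** *Draw $G$ from $Q_n$ and $x$ from its Gibbs measure, with canonical stars. For fixed $k\ge D$, we have $val(Q_n)\le\mathbb Ef_{D,k}(G,x)+o(1)$.*

**Proof:** Fix the labels and the empirical joint law of labels and $D$-patterns. There are polynomially many choices for this law. At most $\exp(nH(\text{pattern}\mid\text{label}))$ assignments of patterns to nodes realize it.

Suppose that class $\kappa$ has $N_\kappa$ edges, of which $N_{\kappa,a}$ have pattern $a$. A uniform pairing respects a given assignment with probability at most $\prod_\kappa\big(\prod_aN_{\kappa,a}!\big)/N_\kappa!$. By Stirling's formula,

$$\mathbb E_{P_n}\sum_{x\text{ admissible}}e^{-nf_{D,k}(G,x)}\prod_v\psi(x_v)\le n^{O(1)}.$$

The left side is at least the expectation of $e^{-nf_{D,k}}Z_\theta(G)P_n(G)/Q_n(G)$ under the law in the statement. Jensen's inequality concludes. ■

### 4.4 Planting a Process

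Call $(Q_n)$ *locally typical* if its empirical laws of balls converge in probability to those of $\mathcal T$. Call a process *forgetful* if $\mathbb E\sum_{e\ni o}I(X_e;X_{\partial_D})\to0$ as $D\to\infty$.

**Lemma 3.** *For every process $X$ there is a locally typical sequence with $\liminf val(Q_n)\ge f_0(X)$. If $X$ is Markov and forgetful, we can also require $KL(Q_n\|P_n)=o(n)$.*

**Proof:** Fix $k$ and $\varepsilon>0$. Let $\nu_v$ be the law of a star of $X$ given the label of $v$, and let $\nu_\kappa$ be the law of an edge state given its class. By unimodularity, $\nu_\kappa$ is the same when seen from tails and from heads.

*Construction.* Draw labels from $P_n$, and then independent stars $\xi_v\sim\nu_v$. In each class in turn, take $\lfloor(1-\varepsilon)N_\kappa\rfloor$ tails in random order. Join each to a uniform free head of the same class and state, or of the same class if no such head exists. Call the resulting graph $G'$, and complete it to $G$ uniformly within classes.

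Let $Y$ record the labels, the order of the tails and the chosen heads. Ignoring states in this procedure would produce $P_n$. Let $\mathcal K$ be the relative entropy of the law of $Y$ with respect to its law when states are ignored. Then $KL(Q_n\|P_n)\le\mathcal K$.

By the law of large numbers, whp the states of the free heads of class $\kappa$ have frequencies $\nu_\kappa+o(1)$ throughout. In particular, $\xi$ is consistent on $G'$. A bounded exploration from a random node always chooses partners from linearly many candidates. So whp $G$ has $o(n)$ cycles of each fixed length. Its labels were drawn from $P_n$, so its balls of radius $k$ have the correct limit.

*The value.* Put $h_V=\mathbb EH(\nu_o)$ and $h_E=\frac12\mathbb E\sum_{e\ni o}H(\nu_{\kappa(e)})$, and let $\mathcal I=I(\xi;Y\mid\text{labels})$. Given $\xi$, a step with class $\kappa$ and state $a$ has likelihood ratio $(1+o(1))/\nu_\kappa(a)$ on the event above. The total ratio always lies between 1 and a product of multinomial coefficients, which is $e^{O(n)}$. Hence

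$$\mathcal K+\mathcal I=(1-\varepsilon)nh_E+o(n).\tag{8}$$

Let $Z'$ be the total weight of the star assignments that are consistent on $G'$. We claim that whp $Z'\le e^{C\varepsilon n+o(n)}Z_\theta(G)$, with $C=C(\theta,\Delta)$.

Form a digraph on the signals sent by plain nodes in $G'$, with an arc from $u'\to u$ to $u\to v$ whenever the two edges are distinct. A signal $+$ propagates along arcs, so signals are constant on strong components. Only $o(n)$ strong components contain a directed cycle, since each of them is large or meets a short cycle of $G$. The statuses, the signals on these components and the signals entering free half-edges determine all stars.

Mark one sender in each such component, and mark every node with a free half-edge. Tracing $+$ signals backward shows that the result is admissible in $G$. This map has multiplicity and weight distortion $e^{O(\varepsilon n)+o(n)}$, which proves the claim.

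The Gibbs variational inequality gives $\mathbb E\ln Z'\ge nh_V-\mathcal I+n\mathbb E\ln\psi(x_o)-o(n)$. With (8), this yields

$$val(Q_n)\ge f_{0,k}(X)-C\varepsilon-o(1).\tag{9}$$

*The relative entropy.* Consider one step, and let $B$ be the ball of radius $D$ around the node of the current tail, in the graph built so far. Let $\xi_{out}$ denote the stars outside $B$. Whp the chosen head lies outside $B$, and then, given $\xi_{out}$, it reveals the state of the tail. Since $\xi_{out}$ is a function of $\xi$, this step contributes at least

$$H(\text{state of the tail}\mid\text{past},\,\xi_{out})-o(1)\tag{10}$$

to the chain rule for $\mathcal I$.

We compute this posterior. Suppose that class $\kappa$ has $N_{\kappa,a}$ heads in state $a$, of which $M_{\kappa,a}$ are already used. The likelihood of the past choices is $\prod_{\kappa,a}(N_{\kappa,a}-M_{\kappa,a})!/N_{\kappa,a}!$. Changing stars in $B$ changes these counts by $O(1)$ and preserves their sums over $a$. Both $N_{\kappa,a}$ and $N_{\kappa,a}-M_{\kappa,a}$ are asymptotically proportional to $\nu_\kappa(a)$. So, up to a factor $1+o(1)$, the posterior on consistent stars in $B$ is proportional to

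$$\prod_v\nu_v(\xi_v)\Big/\prod_e\nu_{\kappa(e)}(\xi_e).\tag{11}$$

The local limit at this step is as follows. Draw $\mathcal T$, and then stars according to (11). Retain each edge independently, with probability equal to the fraction of its class already paired. This follows from the exploration above, because in $\mathcal T$ the labels on the two sides of an edge are independent given its class.

In this limit, (11) is also the conditional law of the stars in $B$ given the states of the retained edges leaving $B$. Conditioning in addition on $\mathcal T$ and on all states of $\partial_D$ can only decrease the entropy. Summing (10) over the steps gives

$$\mathcal I\ge(1-\varepsilon)\frac n2\,\mathbb E\sum_{e\ni o}H^{(k)}(X_e\mid X_{\partial_D})-o(n),$$

where $H^{(k)}$ is computed under (11) on $B_D(o)$.

As $k\to\infty$, the laws $\nu_v$ and $\nu_\kappa$ converge almost surely to the marginals of $X$ given $\mathcal T$. If $X$ is Markov, Scheffé's lemma shows that (11) converges in total variation to its law on $B_D(o)$. By (8),

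$$\limsup_k\limsup_n\frac{\mathcal K}n\le\frac12\mathbb E\sum_{e\ni o}I(X_e;X_{\partial_D})$$

for every $D$, uniformly in $\varepsilon$. Letting $k\to\infty$ and $\varepsilon\to0$ slowly with $n$ proves both assertions. ■

### 4.5 Bounded Degrees

**Theorem 3.** *For $\theta\in(0,1)$ and $p$ as in Section 3.3, $\frac1n\ln Z_\theta(G)\to\Phi(\theta,p)$ in probability under $P_n$.*

**Proof:** Write $\Phi=\Phi(\theta,p)$. Take any locally typical sequence, and equip its graphs with Gibbs configurations and canonical stars. Along a subsequence, the empirical laws converge in distribution to the random law of a process $X$. Lemma 2, followed by $k\to\infty$, gives along this subsequence

$$\limsup val(Q_n)\le\mathbb Ef_D(X)\qquad\text{for every }D.\tag{12}$$

By Lemma 1, $f_D(X)\le\Phi$. Taking $Q_n=P_n$ shows that $\limsup\frac1n\mathbb E_{P_n}\ln Z_\theta\le\Phi$.

By Lemma 3 and a diagonal choice, some locally typical sequence has $\liminf val(Q_n)\ge\Phi$. For this sequence, (12) forces $f_D(X)=\Phi$ for all $D$, almost surely. So almost every limit $X$ attains the supremum in (3) and is Markov. We show in three steps that it is also forgetful.

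*Step 1: large clusters are marked.* In a finite graph, given the set of present nodes, the marks are independent variables conditioned on an increasing event. By Harris's inequality, any $j$ given present nodes are all plain with probability at most $\theta^j$. Hence in the limit the cluster of present nodes behind any directed edge is finite or contains a mark. The signal is $+$ exactly when it contains a mark.

*Step 2: $X$ is a tree measure on each ball.* In a finite graph, resample the statuses in a ball around a random node from their conditional Gibbs law. This preserves the law, and changes each local statistic of statuses by $O(1/n)$. By Step 1, the probability that an unmarked outside cluster joins two boundary edges tends to zero. Passing to the limit jointly with the empirical law, we find that almost every $X$ has the following property. Given the statuses outside a ball, the law inside is the tree measure with point masses at the incoming signals.

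Thus the statuses in $B_{D+1}(o)$ and the incoming signals $a$ have law $g(a)\prod_v\psi(x_v)$ on the allowed configurations, for some function $g$. Evaluate this on the configuration in which all nodes are marked. All internal edges then have state $(+,+)$, so the Markov property shows that $g$ is a product over the nodes at distance $D+1$. Summing out each of these nodes produces one message for each edge of $\partial_D$. So on $B_D(o)$ the process is a tree measure.

*Step 3: $X$ is forgetful.* By Theorem 2 and Step 2, the information that the statuses outside $B_D(o)$ carry about $X_e$ tends to zero as $D\to\infty$. Fix $D$ and let $D'\to\infty$. By Step 1, with probability tending to one, every outside cluster attached to $\partial_D$ either stays inside $B_{D'-1}(o)$ or contains a mark in $B_{D'}(o)$. On this event, $X_{\partial_{D'}}$ can be computed from the statuses outside $B_D(o)$ alone. Hence $X$ is forgetful.

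Lemma 3 now supplies laws $Q_n$ with $KL(Q_n\|P_n)=o(n)$ and $\mathbb E_{Q_n}\ln Z_\theta\ge n\Phi-o(n)$. By (2) and Azuma's inequality, $\ln Z_\theta$ is sub-Gaussian under $P_n$ with variance proxy $O(n)$. Therefore

$$\mathbb E_{Q_n}\ln Z_\theta-\mathbb E_{P_n}\ln Z_\theta\le C\sqrt{n\,KL(Q_n\|P_n)}=o(n).$$

This gives the matching lower bound, and concentration gives convergence in probability. ■

### 4.6 The Typical Super-Structure

Delete from the Poisson($c$) tree every edge that touches a node of degree greater than $\Delta$. Let $p^{c,\Delta}$ be the resulting law of the degree of the root.

**Theorem 4.** *For every $c>0$, the iterated limit*

$$\varphi(c)=\lim_{\theta\uparrow1}\ \lim_{\Delta\to\infty}\Phi(\theta,p^{c,\Delta})$$

*exists, and $\frac1n\ln|Con(S_{n,c})|\to\varphi(c)$ in probability. Furthermore:*

*(a) $\varphi(c)=0$ for $c\le1$, and $\varphi(c)\ge\max_{0<z<1}\beta(cz)h(z)>0$ for $c>1$;*

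*(b) $\varphi(c)<\ln\delta(c)$ for every $c>1/e$.*

**Proof:** Write $S=S_{n,c}$, and apply the same deletion to $S$. Given the deleted edges and the remaining degrees, what remains is a uniform simple graph with those degrees. Its empirical degree law tends to $p^{c,\Delta}$, so Theorem 3 applies. Whp at most $\varepsilon_\Delta n$ edges were deleted, with $\varepsilon_\Delta\to0$. By (2), the inner limit exists and is the limit in probability of $\frac1n\ln Z_\theta(S)$.

Clearly $(1-\theta)|Con(S)|\le Z_\theta(S)$. It remains to prove that, for each $\varepsilon>0$ and all $\theta$ close enough to 1, whp

$$Z_\theta(S)\le e^{4\varepsilon n}|Con(S)|.\tag{13}$$

The function $Z_\theta$ is multiplicative over components. A component with $j\le k$ nodes contributes at most $\exp(2^k(1-\theta)j)$. For large $k$, the remaining components other than the largest contribute at most $e^{\varepsilon n}$ in total.

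In the largest component we construct a small connected set that is close to every node. Call a node *thin* if its ball of radius $L$ has more than $L$ but fewer than $L^2$ nodes. An infinite Galton–Watson tree grows exponentially almost surely, so the limiting fraction of thin nodes tends to zero with $L$.

Choose a maximal set of centers at mutual distance greater than $4L$. Their balls of radius $2L$ are disjoint. Unless there is only one center, each of these balls has at least $L^2$ nodes or contains $L$ thin nodes. So there are at most $1+n/L^2+\#\{\text{thin nodes}\}/L$ centers. They can be joined using at most $8L+1$ nodes per center. For large $L$, this gives whp a connected set $\mathbf C_0$ of size at most $\varepsilon n$, within distance $4L$ of every node of the component.

Let $\mathbf K$ contain each node of the component independently with probability $1-\theta$. The contribution of the component to $Z_\theta$ is the expected number of sets $\mathbf A$ all of whose components meet $\mathbf K$. Adding to such a set both $\mathbf C_0$ and shortest paths from $\mathbf K$ to $\mathbf C_0$ makes it connected. So this contribution is at most

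$$\mathbb E\,2^{|\mathbf C_0|+4L|\mathbf K|}\,|Con(S)|\le2^{\varepsilon n}\exp\big(2^{4L}(1-\theta)n\big)|Con(S)|.$$

Choosing $\theta$ after $k$ and $L$ proves (13), and hence the convergence.

(a) For $c\le1$, all components have $o(n)$ nodes whp. For $c>1$, monotonicity in the edges and continuity of $\beta$ allow us to work in $G(n,c/n)$. Keep each node with probability $z>1/c$, and put $\beta=\beta(cz)$. Whp the kept graph has a component with $(z\beta+o(1))n$ nodes and $((1-z)\beta+o(1))n$ outside neighbors. In a fixed graph, a given connected set with these two parameters is a component of the kept graph with probability $e^{-n\beta h(z)+o(n)}$. So whp there are at least $e^{n\beta h(z)-o(n)}$ such sets.

(b) Whp $S$ has about $ne^{-c}$ isolated nodes and $nce^{-2c}/2$ isolated edges. Call $S$ *ordinary* if both counts are within $n^{2/3}$ of these values. Choose $x_0>0$ small enough that $h(x_0)<\ln\delta(c)$. A connected subset of an ordinary graph has at most $(1-e^{-c}/2)n$ nodes.

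Fix $\mathbf A$ of size $xn$ with $x_0\le x\le1-e^{-c}/2$, and condition on any connected graph inside $\mathbf A$. The other edges are uniform, with some density $\lambda/n$, where $\lambda$ is bounded. The two counts then have means $n(1-x)e^{-\lambda}$ and $n(1-x)^2\lambda e^{-2\lambda}/2$, up to $o(n)$. These match the ordinary values only if $\lambda=c$ and $x=0$. By compactness and Azuma's inequality, the conditional probability of being ordinary is at most $e^{-\eta n}$, for a uniform $\eta>0$. Thus

$$\mathbb E\big[|Con(S)|\,;\ S\text{ ordinary}\big]\le e^{nh(x_0)}+e^{-\eta n}\,\mathbb E|Con(S)|.$$

Markov's inequality gives (b). ■

## 5. Comparison with the Measured Values

Table 1 compares numerical evaluations of (4) with the estimates of Perrier et al. (2008). Its last row follows from Theorem 4(a), with $z=0.84,\ 0.75,\ 0.68,\ 0.63$. None of the proofs depends on these numbers.

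| Average degree $c$ | 1.5 | 2 | 2.5 | 3 |
|---|---|---|---|---|
| Measured base of the mean | 1.3 | 1.5 | 1.63 | 1.74 |
| $\delta(c)$ | 1.32 | 1.50 | 1.64 | 1.74 |
| Lower bound on $e^{\varphi(c)}$ | 1.18 | 1.38 | 1.54 | 1.65 |

Table 1: Bases for the number of steps of COS.

The simulations estimated the mean well. By Theorem 4(b), however, COS is exponentially faster than this mean on almost every large super-structure with these average degrees. The contrast is sharpest for $1/e<c\le1$, where the mean is exponential and the typical number of steps is $e^{o(n)}$.

## 6. Discussion and Conclusion

We have identified the mean and the typical exponential cost of COS on random super-structures of every fixed average degree. The lower bounds apply to any method that visits all connected subsets. They do not exclude faster algorithms of another kind.

The formula for $\varphi$ is a supremum over processes on a tree, and we have not reduced it to a closed form. The proof shows that, for fixed $\theta$ and $\Delta$, the supremum is attained by a process whose laws on balls are governed by the recursion (6). It remains open whether this recursion has a unique solution on the Poisson tree for every $c$. A positive answer would give a direct way to evaluate $\varphi$.

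## Appendix A.

**Proof of Proposition 1.** The case $j=0$ is trivial, so assume $j\ge1$. Put

$$\omega=1-\sigma,\quad\Lambda=1+\rho,\quad T=\frac\omega\sigma,\quad V=\frac\Lambda\rho,\quad t_i=\frac{w_i}{s_i},\quad u_i=\frac{l_i}{r_i},\quad\tau_i=t_iu_i.$$

Since $w_i\le r_i$ and $l_i\le s_i$, we have $\tau_i\le1$.

Evaluate both quadratic forms on the covector $\alpha\,d\ln\rho+\gamma\,d\ln\sigma$. In the coordinates of $m_i$, it is $-(\gamma/s_i,\ \alpha/r_i)$. In those of $m$, it is $-\Lambda(\alpha V+\gamma,\ \alpha V-\gamma T)$. So we must prove, for $(\alpha,\gamma)\ne0$, that

$$\sum_iw_i\big[u_i(1+u_i)\alpha^2-2\tau_i\alpha\gamma+t_i\gamma^2\big]<\omega\Big[V\alpha^2+T\gamma^2+\frac{(\sigma V\alpha-\omega\gamma)^2}\Lambda\Big].\tag{14}$$

For $\alpha=0$, this follows from $w_i<\omega$ and $\sum t_i<T$. We may therefore take $\alpha=1$.

*Reduction to one distinguished message.* Let $u_1$ be the largest $u_i$, and drop the index 1. For the other messages, set

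$$\sigma'=\theta\prod_{i\ge2}s_i,\qquad\omega'=1-\sigma',\qquad T'=\frac{\omega'}{\sigma'},$$

$$U'=\prod_{i\ge2}(1+u_i)-1,\qquad\tau'=1-\prod_{i\ge2}(1-\tau_i).$$

Then $V=2+u+(1+u)U'$ and $\tau'\le\min(1,uT')$. Also $\sum_{i\ge2}u_i^2\le uU'$, and $w_i\le\omega'$ for $i\ge2$.

Draw independent signals from the $m_i$. Let $A_i=\mathbf 1[\text{signal}\ne-]/r_i$ and $B_i=\mathbf 1[\text{signal}\ne+]/s_i$. These have mean 1, variances $u_i$ and $t_i$, and covariance $-\tau_i$. The variance of $\prod_{i\ge2}A_i+\gamma\prod_{i\ge2}B_i$ is at least the sum of the variances of its one-coordinate projections. Hence

$$\sum_{i\ge2}(u_i-2\tau_i\gamma+t_i\gamma^2)\le U'-2\tau'\gamma+T'\gamma^2.$$

So the terms with $i\ge2$ in (14) total at most $\omega(1+u)U'+\omega'(T'\gamma^2-2\tau'\gamma)$.

Put $\lambda=w/\omega$, $\lambda'=\omega'/\omega$ and $a=tT'/\omega>0$. Since $\omega T-wt-\omega'T'=tT'+w\omega'$, it suffices to show that

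$$F(\gamma)=a\gamma^2+2(\lambda\tau+\lambda'\tau')\gamma+2+u-\lambda u(1+u)+\frac{(\sigma V-\omega\gamma)^2}\Lambda>0.$$

We will use $V\ge2+u$, $V/\Lambda\ge1+u$ and $1\le\Lambda\le2-l$.

*Case $\gamma\ge0$.* If $\lambda u\le1$, then $F\ge1$. Suppose that $\lambda u>1$, and discard the term containing $\tau'$. The minimum over the real line of $a\gamma^2+2\lambda\tau\gamma+(\sigma V-\omega\gamma)^2/\Lambda$ is

$$\frac{a\sigma^2V^2/\Lambda+2\lambda\tau\sigma\omega V/\Lambda-\lambda^2\tau^2}{a+\omega^2/\Lambda}.$$

Since $\tau\le w(1+u)$, the numerator is at least $(1+u)N$, where

$$N=a\sigma^2u+2\lambda\tau\sigma\omega-\lambda^2\tau w.$$

We claim that $N\ge(a+\omega^2)(\lambda u-1)$. The minimum is then at least $(1+u)(\lambda u-1)$, which gives $F\ge1$.

Let $d=\omega-w$, so that $T'=d/\sigma$ and $a=\lambda d/(s\sigma)$. We have

$$\lambda u-1=\frac{s\tau}\omega-1\le\frac{\tau(\sigma-w)}\omega,\qquad\sigma-w\le s\sigma.$$

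Substituting $w=\lambda\omega$ and $d=(1-\lambda)\omega$, we obtain

$$\begin{aligned}\frac\omega\tau\big[N-(a+\omega^2)(\lambda u-1)\big]&\ge\sigma d+2w\sigma\omega-\lambda w^2-\lambda d-\omega^2(\sigma-w)\\&=d\big[(\sigma-\lambda)^2+\lambda\sigma(1-\lambda)\big]\ \ge\ 0.\end{aligned}$$

This proves the claim.

*Case $\gamma=-y<0$.* Let $\mu=\min(1,uT)$ and $b=w\omega'/\omega\le w$. Then $\tau,\tau'\le\mu$, $\lambda+\lambda'=1+b$ and $a=b/\sigma$. Since $u\sigma\omega\ge\sigma^2\mu$,

$$\mu-(1+u)\sigma\omega\le1-\sigma^2-\sigma\omega=\omega.$$

Expanding the square in $F$ therefore gives

$$F\ge(ay^2-2b\mu y)+\Big(\frac{\omega^2y^2}\Lambda-2\omega y\Big)+F_0,$$

$$F_0=2+u-\lambda u(1+u)+\sigma^2(1+u)(2+u).$$

The first bracket is at least $-b\sigma\mu^2\ge-\min(l,r\sigma)$, because $w\le r$ and $wu\le l$. The second is at least $-\Lambda\ge l-2$.

To bound $F_0$, note that $\omega\lambda u(1+u)=wu/r\le u$. This gives

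$$\lambda u(1+u)\le(1+\sigma)u+\sigma^2(1+u)\lambda u,\qquad\lambda u\le1+\sigma u.$$

With $z=\sigma/r$, it follows that

$$F_0\ge2-\sigma u+\sigma^2(1+u)(1+\omega u)=2+\sigma^2-\omega lz(1-z).$$

Consequently,

$$F\ge l+\sigma^2-\omega lz(1-z)-\min(l,r\sigma).$$

If $z\ge1$, this is at least $\sigma^2>0$. If $z<1$, then $\min(l,r\sigma)\le(1-z)l+zr\sigma=(1-z)l+\sigma^2$, and so $F\ge lz^2>0$. ■
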